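# Model-Agnostic Private Prediction without a Cut-off on Unstable Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bassily, Thakkar and Thakurta privately answer $m$ online classification queries using any learner as a black box. If the learner has error $\alpha$ on $s$ examples, they need about $s\sqrt{m\alpha}/\epsilon$ private examples and achieve error about $3\alpha$. We show that $\tilde O(s/\epsilon)$ private examples and $\tilde O(s)$ public unlabeled points suffice to answer, online, every query of an arbitrary non-adaptive stream. The dependence on $m$ is polylogarithmic, all queries may be unstable, and the factor 3 becomes $1+\gamma$. For i.i.d. queries, the first $\tilde O(s)$ queries can be given up to serve as the public points. A lower bound shows that this loss is unavoidable. Our algorithm is not computationally efficient.

## 1. DP learning: releasing a model or answering queries

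A differentially private (DP) learner that releases a model is usually tailored to its hypothesis class. The alternative studied in [BTT'18] keeps the training set hidden and labels queries one at a time. We pursue three goals in that model:

- Use an arbitrary non-private learner, with no hypothesis class in view.
- Answer very many queries at a cost that does not grow with the number of difficult ones.
- Inherit the learner's accuracy on the distribution at hand.

**Setup.** Records lie in $\mathcal Z=\mathcal X\times\mathcal Y$, with $|\mathcal Y|=L\ge2$. We take $\mathcal X$ finite to avoid measurability questions, and no sample bound depends on its size. The private set $S$ is drawn i.i.d. from $D$. Public points are drawn independently from the marginal $D_{\mathcal X}$. Neighboring sets differ in one record. An interactive algorithm is $(\epsilon,\delta)$-DP if its transcript with every adaptive analyst is.

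A learner $\mathcal A$ maps a chunk of $s$ records to a classifier. Its *vote share* is
$$q(x,y)=\Pr_{Z\sim D^s,\ \mathcal A}[\mathcal A(Z)(x)=y].$$
More generally, a *chunk query* is any function $f:\mathcal Z^s\to[0,1]$, and its *value* is $\mathbb E_{Z\sim D^s}f(Z)$. Thus $q(x,y)$ is the value of $f_{x,y}(Z)=\Pr_{\mathcal A}[\mathcal A(Z)(x)=y]$.

## 2. Related work

- Subsample-and-aggregate [NRS'07] underlies the private teacher ensembles of [Papernot et al.'17].
- [BTT'18] combine it with the sparse-vector technique [DNRRV'09]. Allowing $T$ unstable queries costs them $\tilde O(\sqrt T/\epsilon)$ chunks, and $T\approx3m\alpha$ for i.i.d. queries.
  - [LZCW'21] refine this under Tsybakov noise. They also compete with the infinite ensemble under a margin condition.
- For VC classes, the dependence on $m$ can be reduced or removed at the price of a higher power of the VC dimension [NB'20, NNSY'23, Yan'26].
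  - With public unlabeled data, a cover of the class gives linear dependence [ABM'19]. That construction is white-box and does not reproduce a given learner.
- Private multiplicative weights [HR'10], applied to whole chunks, answers chunk queries online from about $s^{3/2}\sqrt{\log|\mathcal Z|}/\epsilon$ records. Public data was used for query release with $s=1$ in [BCMNUW'20].
- [LRSS'25, SS'25] improve on subsample-and-aggregate for a single black-box statistic, also with many calls to the black box.

We know of no earlier bound for arbitrary learners that is nearly linear in $s$ and polylogarithmic in $m$.

We borrow several ideas:

- retiring individuals whose budget is spent [KMS'21, FZ'21];
- privacy from contraction of a hidden state [FMTT'18];
- gradient bounds by Gaussian integration by parts with a control, in the style of Bismut and of [HM'06];
- Moreau envelopes and Pajor's lemma;
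- fingerprinting [BUV'14], with a prior close to that of [PTU'24].

## 3. Results

**Theorem 1 (main).** *Let $\epsilon,\delta,\kappa,\beta\in(0,1)$ and $\Lambda=\lceil C_0\ln(2smL/(\kappa\delta\beta))\rceil$, for a large absolute constant $C_0$. There is an online algorithm for $m$ chunk queries that uses*
$$O\!\left(\frac{s\,\Lambda^{25}}{\epsilon\,\kappa^{6}}\right)\ \text{private records}\qquad\text{and}\qquad O\!\left(\frac{s\,\Lambda^{11}}{\kappa^{3}}\right)\ \text{public unlabeled points.}$$
*It is $(\epsilon,\delta)$-DP for every public sample. For every $D$, and every query sequence independent of the two samples and the algorithm's coins, with probability at least $1-\beta$ all $m$ answers are within $\kappa$ of their values.*

We have not optimized the exponents of $\Lambda$ and $\kappa$. The paper has four parts.

1. A generic paradigm for testing arbitrary functions of a subsample, which mainly wears out the records that influence the tests (Section 4).
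2. Theorem 1, its consequences for classification, and lower bounds (Section 5).
3. A publishable model, obtained by knowledge transfer (Section 6).
4. Soft labels without margin or stability assumptions (Section 7).

For binary labels, i.i.d. queries, constant $\gamma>0$ and a learner of expected error $\alpha$, the comparison is as follows.

| | Private records | Misclassification rate |
|---|---|---|
| [BTT'18] | $\tilde O\big(s(1+\sqrt{m\alpha})/\epsilon\big)$ | $\approx3\alpha$ |
| Here, $\tilde O(s)$ public points | $\tilde O(s/\epsilon)$ | $(1+\gamma)\alpha$ |
| Here, no public points | $\tilde O(s/\epsilon)$ | $(1+\gamma)\alpha+\tilde O(s/m)$ |
| Here, no public points | $\tilde O\big(s(1+\sqrt{\alpha\min(m,s)})/\epsilon\big)$ | $O(\alpha)$ |

The improvement is statistical. The algorithm of [BTT'18] is efficient whenever $\mathcal A$ is, and ours is not. Our privacy guarantee covers adaptive queries, but our accuracy guarantee does not.

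## 4. Generic paradigm for testing functions of a subsample

**Idea.** Each record has a hidden sampling weight. A test pushes down the weights of influential records and adds noise in the directions to which the test is sensitive. These moves contract the difference between neighboring executions faster than the output reveals it.

**Inputs:**

- Private set $S=(z_1,\dots,z_n)$.
- An integer $\Lambda$, at least a large absolute constant, with $n\le e^{\Lambda/5}$.
- Slope $\theta\ge1$ and sampling rate $0<p\le\theta^{-2}\Lambda^{-12}$.
- Integer horizon $\mathcal T\le e^{\Lambda/5}$ and step size $\tau$, with $1/\tau$ an integer. At most $\mathcal T/\tau$ steps are run.

Throughout, $O(\cdot)$ hides absolute constants. The notation $O_*(\cdot)$ hides constants that depend only on numerical parameters other than $\tau$. We choose $\tau$ last, and sufficiently small.

Let $h(t)=2t-t^2/(2\Lambda)$, so that $h'\in[1,2]$ on $[0,\Lambda]$ and $h''=-1/\Lambda$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[1,\Lambda-1]$ and to 0 outside $(0,\Lambda)$, with its first three derivatives $O(1)$. Put
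$$w(t)=p\,\chi(t)^2e^{-h(t)}\le p .$$
Let $\Pi:\mathbb R\to(1,\infty)$ be smooth, increasing, 1-Lipschitz and equal to the identity on $[2,\infty)$. It acts on vectors coordinatewise.

**The monitor.**

0) Initialize the hidden state $v=(3,\dots,3)\in\mathbb R^n$. Write $w_i=w(v_i)$.

1) Receive a *test* $\phi$, which maps indexed subsamples $S_I=((i,z_i))_{i\in I}$ to $[-1,1]$. Let $F=\mathbb E\,\phi(S_I)$, where $I$ contains each $i$ independently with probability $w_i$. Then $F$ is multilinear in $w$. For $J\subseteq[n]$, let $\partial_JF$ be its mixed derivative in the variables $w_i$, $i\in J$. Define
$$c_J=\Big(\prod_{i\in J}\sqrt{w_i/8}\Big)\partial_JF,\qquad r_i=h'(v_i)\sum_{J\ni i}c_J^2,$$
$$\sigma_{i,J}=-\mathbf 1[i\notin J]\;h'(v_i)\sqrt{w_i/p}\;c_{J\cup\{i\}} .$$

2) Let $H=1/(1+e^{-\theta F})$. Output a bit $a$, which equals 1 (an *alarm*) with probability $\tau H$.

3) Draw an independent standard Gaussian vector $G=(G_J)_J$. Set
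$$v\leftarrow\Pi\big(v+\tau H\Lambda^3r+\sqrt{\tau H}\,\sigma G\big)$$
and return to 1).

Parseval's identity for a product measure gives $\sum_J\prod_{i\in J}w_i(1-w_i)\,(\partial_JF)^2=\mathbb E\phi^2\le1$. Since $w_i\le1/2$, it follows that
$$\sum_J4^{|J|}c_J^2\le1,\qquad \|r\|_1\le\tfrac12,\qquad\|\sigma\|_F^2\le1. \tag{1}$$
A coordinate does not move if its weight is zero or if the test ignores it.

**Lemma 2 (movement).** *Let $\Psi$ be smooth, with its first three derivatives $O_*(1)$. Suppose that at $v$, on the coordinates of positive weight, $|\partial_i\Psi|\le B$ and $\nabla^2\Psi\preceq B\cdot\mathrm{Id}$. Then the move in 3), before $\Pi$ is applied, raises $\Psi$ in expectation by at most $\tau H\Lambda^3B+O_*(\tau^{3/2})$.*

*Proof.* Expand to second order and use (1). ∎

**Theorem 3.** *The monitor is $(1,e^{-\Lambda})$-DP, regardless of the number of alarms.*

*Proof.* We bound the derivative of the output distribution with respect to the initial state.

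**Step 1: local estimates.** Fix a test, a state $v\in(1,\infty)^n$ and a direction $\xi$ with Euclidean norm $|\xi|\le1$. A dot denotes differentiation of a function of $v$ along $\xi$. Put $\nu=e^{-\Lambda/2}$ and
$$u_i=-h'(v_i)\xi_i,\quad u_J=\sum_{i\in J}u_i,\quad \zeta=\sigma^{\top}\xi,\quad P_1=\sum_ir_i\xi_i^2,\quad P_2=\sum_Ju_J^2c_J^2 .$$
We claim that
$$\dot c_J=\tfrac12u_Jc_J+\rho_J,\qquad\rho_J=\sqrt{8p}\,\zeta_J+\iota_J,\qquad\sum_J4^{|J|}\iota_J^2\le p\nu . \tag{2}$$

Write $t_i=\sqrt{w_i}$, so that $\dot t_i=\frac12u_it_i+\sqrt p\,\chi'(v_i)e^{-h(v_i)/2}\xi_i$. By multilinearity, the first summands contribute exactly
$$\tfrac12u_Jc_J+\sum_{i\notin J}\sqrt{8w_i}\,u_ic_{J\cup\{i\}}=\tfrac12u_Jc_J+\sqrt{8p}\,\zeta_J$$
to $\dot c_J$. Let $\iota_J$ be the contribution of the second summands. Each of these vanishes unless $v_i\in[\Lambda-1,\Lambda]$, so it is $O(\sqrt p\,e^{-\Lambda/2}|\xi_i|)$.

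Let $c'$ be the coefficient vector built from $\partial F/\partial w_i$ in place of $F$. This function is the mean of a function bounded by 2, so $\sum_J4^{|J|}c_J'^2\le4$. The derivative $\partial c_J/\partial t_i$ equals $c'_{J\setminus\{i\}}/\sqrt8$ if $i\in J$, and $2t_ic'_J$ otherwise. Hence $\sum_J4^{|J|}(\partial c_J/\partial t_i)^2\le3$. The triangle inequality gives $\sum_J4^{|J|}\iota_J^2=O(pne^{-\Lambda})\le p\nu$, proving (2).

In particular, $|\rho|^2=O(p(|\zeta|^2+\nu))$. Let $\ell=\dot H/H$. Since $\dot F=\rho_\emptyset$,
$$\ell^2\le\theta^2|\rho|^2=O\big(\Lambda^{-12}(|\zeta|^2+\nu)\big). \tag{3}$$

Differentiating $r$ gives
$$\langle\xi,\dot r\rangle=-\frac1\Lambda\sum_i\xi_i^2\sum_{J\ni i}c_J^2-2\sum_Ju_Jc_J\dot c_J\le-\frac{P_1}{2\Lambda}-\frac{P_2}2+2|\rho|^2 .$$
Also $\ell\langle\xi,r\rangle\le|\ell|\sqrt{P_1}\le P_1/(4\Lambda)+\Lambda\ell^2$. Therefore
$$\langle\xi,\dot r+\ell r\rangle\le-\frac{P_1}{4\Lambda}-\frac{P_2}2+O\big(\Lambda^{-11}(|\zeta|^2+\nu)\big). \tag{4}$$

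The factor $h'\chi e^{-h/2}$ in $\sigma$ is $O(1)$, and so is its derivative. Thus
$$\|\dot\sigma\|_F^2=O\Big(P_1+\sum_J|J|\,\dot c_J^2\Big).$$
Split this sum at $|J|=\Lambda$. We have $u_J^2c_J^2\le4|J|c_J^2$ and $\zeta_J^2\le4\sum_{i\notin J}c_{J\cup\{i\}}^2$. By (1) and (2), the sets larger than $\Lambda$ contribute $O(\Lambda^24^{-\Lambda}+\nu)=O(\nu)$. Together with (3), this yields
$$\|\dot\sigma+\tfrac\ell2\sigma\|_F^2=O\big(P_1+\Lambda P_2+\Lambda^{-11}|\zeta|^2+\nu\big). \tag{5}$$

**Step 2: one step.** Let $v^+$ be the next state. Given $M\in\mathbb R$ and any direction $\xi$, define
$$M^+=M+\partial_\xi\ln\Pr[a]+\Lambda^{-6}\sqrt{\tau H}\,\langle\zeta,G\rangle,$$
$$\tilde\xi=\xi+\tau H\Lambda^3(\dot r+\ell r)+\sqrt{\tau H}\,(\dot\sigma+\tfrac\ell2\sigma)G-\tau H\Lambda^{-6}\sigma\zeta .$$
Let $\xi^+$ be $\tilde\xi$ multiplied by the Jacobian of $\Pi$ at its argument in 3). Then $|\xi^+|\le|\tilde\xi|$.

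For every bounded $U(a,\cdot)$ with bounded continuous gradient,
$$(M+\partial_\xi)\,\mathbb E\,U(a,v^+)=\mathbb E\big[M^+U(a,v^+)+\langle\nabla U(a,v^+),\xi^+\rangle\big]. \tag{6}$$
Without the two terms containing $\Lambda^{-6}$, this is the chain rule. Those two terms cancel by Gaussian integration by parts.

Let $\mathbf y=(\Lambda^2M,\xi)$ and $\mathbf y^+=(\Lambda^2M^+,\xi^+)$. We show that
$$\mathbb E|\mathbf y^+|^{2\Lambda}\le\big(1+O(\tau\Lambda^2\nu)+O_*(\tau^{3/2})\big)|\mathbf y|^{2\Lambda}. \tag{7}$$
The update is linear in $\mathbf y$, so assume $|\mathbf y|=1$. For $|\mathbf d|\le1/(2\Lambda)$, Taylor's theorem gives
$$|\mathbf y+\mathbf d|^{2\Lambda}\le1+2\Lambda\langle\mathbf y,\mathbf d\rangle+6\Lambda^2|\mathbf d|^2 .$$

The variable $\partial_\xi\ln\Pr[a]$ has mean zero and second moment $\tau H\ell^2+O_*(\tau^2)$. By (3), it changes $\mathbf y$ by at most $\Lambda^2|\ell|=O(\Lambda^{-4})$. The other increments are $O_*(\tau+\sqrt\tau|G|)$. So the event that the total increment exceeds $1/(2\Lambda)$ contributes only $O_*(\tau^{3/2})$. Hence $\mathbb E|\mathbf y^+|^{2\Lambda}\le1+2\Lambda\tau H\,\Xi+O_*(\tau^{3/2})$, where
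$$\Xi=\Lambda^3\langle\xi,\dot r+\ell r\rangle-\Lambda^{-6}|\zeta|^2+3\Lambda\Big(\|\dot\sigma+\tfrac\ell2\sigma\|_F^2+\Lambda^4\ell^2+\Lambda^{-8}|\zeta|^2\Big).$$
Substituting (3), (4) and (5),
$$\Xi\le-\big(\tfrac14\Lambda^2-O(\Lambda)\big)P_1-\big(\tfrac12\Lambda^3-O(\Lambda^2)\big)P_2-\big(\Lambda^{-6}-O(\Lambda^{-7})\big)|\zeta|^2+O(\Lambda\nu).$$
For large $\Lambda$ the first three terms are nonpositive, which proves (7).

**Step 3: the whole interaction.** It suffices to consider a deterministic analyst. Fix a set $\mathcal E$ of transcripts, and let $U_S(v)$ be its probability when the monitor starts at $v$.

Start with $M=0$ and with $\xi$ the $i$-th basis vector. Applying (6) at each step to the conditional probability of $\mathcal E$ gives
$$\partial_iU_S=\mathbb E[M_{\rm final}\mathbf 1_{\mathcal E}].$$
Iterating (7) gives
$$\mathbb E|\Lambda^2M_{\rm final}|^{2\Lambda}\le\exp\big(O(\mathcal T\Lambda^2\nu)+O_*(\sqrt\tau)\big)\le2.$$
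By Hölder's inequality,
$$|\partial_iU_S|\le2^{1/(2\Lambda)}\Lambda^{-2}\,U_S^{1-1/(2\Lambda)}\le2\Lambda^{-2}(U_S+e^{-\Lambda}).$$
So moving the initial $v_i$ from 3 to $\Lambda$ changes $\ln(U_S+e^{-\Lambda})$ by at most $2/\Lambda$.

If $v_i$ starts at $\Lambda$, its weight stays zero and the execution does not depend on $z_i$. For $S,S'$ differing in position $i$, at the actual initial state we therefore have
$$U_S+e^{-\Lambda}\le e^{4/\Lambda}(U_{S'}+e^{-\Lambda}).\qquad∎$$

## 5. Privately answering classification queries

**Idea.** Alarms distort the weights, and an arbitrary learner may fail on distorted data. We repair the damage with a chain of predictors. Level 0 is nearly undistorted. Level $R$ is public and supplies the answers. Adjacent levels correct each other when they disagree. Level $j$ takes part in about $2^j$ alarms, and it learns to substitute public points, with guessed labels, for the records it has lost.

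### 5.1 The algorithm

We first obtain $(1,\delta)$-DP and success probability $0.9$.

**Inputs:** a private set of size $n=Rn_0$, public points $\tilde x_1,\dots,\tilde x_N$, and online queries $f_1,\dots,f_m$. With $\Lambda$ as in Theorem 1, the parameters are
$$\eta=\frac\kappa{10\Lambda},\quad\eta'=\frac\eta{\Lambda^2},\quad b=s\Big\lceil\frac\Lambda{\eta'^2}\Big\rceil,\quad N=\Big\lceil\frac b{\eta'}\Big\rceil,\quad R=\lceil\log_2(b\Lambda)\rceil,$$
$$\theta=\frac\Lambda\eta,\quad p=\frac{\eta^4}{\Lambda^{12}},\quad n_0=\Big\lceil\frac{10b}{w(3)}\Big\rceil,\quad K=\Big\lceil\frac{100\cdot2^R}{\eta^2}\Big\rceil,\quad\mathcal T=4R\Lambda(m+K).$$
For large $C_0$, the monitor's requirements hold, and also $R\le\Lambda$ and $NL\le e^{\Lambda/5}$.

**Atoms.** A *private atom* is a pair $(i,z)\in[n]\times\mathcal Z$ and carries the record $z$. We identify an index $i$ with the atom $(i,z_i)$. A *public atom* is a pair $(l,y)\in[N]\times\mathcal Y$ and carries $(\tilde x_l,y)$.

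For a set $Z$ of atoms, $\bar f(Z)$ is the average of $f$ over ordered $s$-tuples of distinct atoms of $Z$. It is 0 if $|Z|<s$.

For $Y:[n]\times\mathcal Z\to[0,1]$, let $\mathsf P_Y$ be the law of independent Poisson counts, with mean $Y(o)^2$ at each private atom $o$ and mean $1/(NL)$ at each public atom. Under $\mathsf P_Y$, the symbol $Z$ denotes the set of atoms with positive count.

**Predictors.** Split $S$ into parts $0,\dots,R-1$ of size $n_0$. Each level $j\in[R]$ keeps a public function $\Theta_j$ of sets of atoms, initially zero. Given a query $f$ and a subsample $S_I$, the levels predict as follows.

- **Level 0** predicts $\mu_0=\bar f(I\cap\text{part }0)$.
- **Level $j$, for $0<j<R$,** gives each atom of $I\cap\text{part }j$ an independent mark distributed as $\min(1,\mathrm{Exp}(1))$. All other private atoms get mark 0. For the mark vector $X$, let $Y$ be the lexicographically first minimizer over $[0,1]^{[n]\times\mathcal Z}$ of
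$$\ln\mathbb E_{\mathsf P_Y}e^{\Theta_j(Z)}+2\Lambda|X-Y|^2 .$$
The prediction $\mu_j$ is the expectation over the marks of $\mathbb E_{\mathsf P_Y}[\bar fe^{\Theta_j}]\big/\mathbb E_{\mathsf P_Y}[e^{\Theta_j}]$.
- **Level $R$** predicts the same ratio with $Y=0$. Its prediction $\mu_R$ is public.

**Answering a query $f$.** A single monitor is used for the entire stream.

1) Choose $(j,\omega)\in[R]\times\{\pm1\}$ uniformly. Run one step of the monitor on the test
$$\phi=\tfrac12\big(\omega(\mu_{j-1}-\mu_j)-8\eta\big).$$

2) On an alarm, add $\eta\omega\bar f$ to $\Theta_j$. If $j\ge2$, also subtract $\frac12\eta\omega\bar f$ from $\Theta_{j-1}$.

3) Repeat until $4R\Lambda/\tau$ consecutive steps pass without an alarm. Then answer $\mu_R$.

After $K$ alarms in total, stop testing and answer all remaining queries with $\mu_R$.

The private set is accessed only through the monitor, so Theorem 3 gives $(1,\delta)$-DP.

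### 5.2 Analysis of accuracy

We first show that public points can stand in for any subset of a private sample, even an adversarially chosen one.

**Lemma 4 (exchange).** *Let $\mathcal G\subseteq\mathcal Z^k$ be permutation-invariant with $D^k(\mathcal G)\ge1-\beta_0$. Draw $Z\sim D^k$ and $W\sim D^N$ independently, where $N>k$. With probability at least $1-\beta_0-k/(N-k)$, every subset of the entries of $Z$ can be replaced by equally many distinct entries of $W$ so that the result lies in $\mathcal G$.*

*Proof.* Pool the $N+k$ records, and let $\mathcal F$ be the family of $k$-sets of positions whose records form a member of $\mathcal G$. Pajor's lemma [Pajor'85] states that a set family $\mathcal F$ shatters at least $|\mathcal F|$ sets.

Shattered sets here have size at most $k$. The number of sets of size less than $k$ is at most
$$\binom{N+k}k\sum_{i\ge1}(k/N)^i=\binom{N+k}{k}\frac k{N-k}.$$
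So the expected fraction of $k$-sets that are shattered is at least $1-\beta_0-k/(N-k)$. By exchangeability, this expectation is the probability that the positions of $Z$ are shattered. Shattering is exactly the stated property. ∎

Fix the queries, and let $g_t$ be the value of $f_t$. For a set $Z$ of atoms and a set $I$ of indices, define
$$\mathrm{dev}(Z)=\max_t|\bar f_t(Z)-g_t|,\qquad \mathrm{err}(I)=\max_{J\subseteq I}\ \min_{W}\ \mathrm{dev}\big((I\setminus J)\cup W\big),$$
where $W$ ranges over sets of $|J|$ public atoms.

By memorylessness, the marks at state $v$, together with the choice of $I$, can be generated as
$$X_i(v)=\mathrm{clip}_{[0,1]}\big(E_i+\ln w(v_i)\big),\qquad E_i\sim\mathrm{Exp}(1)\text{ independent}. \tag{8}$$
Let $X^0$ be the marks at the initial state. We define three kinds of error, all functions of the data.

- For $0<j<R$, let $e_j=\mathbb E\,\mathrm{err}(I)$, where $I$ is the set of private atoms drawn from $\mathsf P_{X^0}$ and $X^0$ is the random initial mark vector of part $j$.
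- Let $e_0=\mathbb E\,\mathrm{err}(I)$, where $I$ is a subsample of part 0 at rate $w(3)$.
- Let $e_R$ be the deviation of the first $b$ public points with their hidden true labels.

**Lemma 5.** *With probability $1-O(1/\Lambda)$ over the data, $e_j\le\eta$ for all $j$.*

*Proof.* For $j<R$, the set $I$ includes each index of its part independently, with a probability in $[w(3)/5,w(3)]$. So $b\le|I|\le22b$ except with probability $2e^{-b/4}$.

Given such a set $I$, its records are i.i.d. Hoeffding's inequality for U-statistics shows that $\mathrm{dev}\le\eta'$ except with probability $2me^{-2\Lambda}$. Lemma 4 then gives $\mathrm{err}(I)\le\eta'$ except with probability $O(\eta')$.

Hence $\mathbb Ee_j=O(\eta')$. Hoeffding's inequality gives the same bound for $e_R$. Markov's inequality and a union bound finish the proof. ∎

From now on, fix data satisfying Lemma 5. Let $\tilde\Theta_j$ be $\Theta_j$ with each $\bar f_t$ replaced by $\bar f_t-g_t$. This shifts $\Theta_j$ by a constant and changes no prediction. Let $B_j$ be the total absolute value of the coefficients of the updates made to $\Theta_j$, so that $\tilde\Theta_j(Z)\ge-B_j\,\mathrm{dev}(Z)$.

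For $0\le j<R$, put $\Omega_j=p\sum_{i\in\text{part }j}(v_i-3)^2$. For $0<j<R$ and a large absolute constant $C_1$, put
$$\Phi_j(v)=\mathbb E\min_Y\Big\{\ln\mathbb E_{\mathsf P_Y}e^{\tilde\Theta_j}+2\Lambda|X(v)-Y|^2\Big\},\qquad\Psi_j=\Phi_j+1+C_1\Lambda\Omega_j+\eta B_j .$$
Finally, put $\Psi_R=\ln\mathbb E_{\mathsf P_0}e^{\tilde\Theta_R}+1+b\Lambda+\eta B_R$.

**Lemma 6.** *At all times, $\Psi_j\ge0$ for every $j\in[R]$.*

*Proof.* Under $\mathsf P_0$, the $b$ correctly labeled public points form the whole of $Z$ with probability at least $e^{-1}(NL)^{-b}$. This proves the case $j=R$.

For $j<R$, fix $x=X^0$ and any $Y$. Call a private atom $o$ *lost* if $Y(o)<x(o)/2$. Define a law $\mathsf Q$ on counts in three steps:

1. Draw private counts from $\mathsf P_x$, with support $I$.
2. Set the counts of lost atoms to zero.
3. Put count one on each atom of a best public replacement $W$ for the lost atoms of $I$, and zero on the other public atoms.

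The resulting set has deviation at most $\mathrm{err}(I)$.

For an atom that is not lost,
$$\mathrm{KL}\big(\mathrm{Poi}(x^2)\,\|\,\mathrm{Poi}(Y^2)\big)\le(x^2-Y^2)^2/Y^2\le9(x-Y)^2,$$
with divergence zero if $x=Y=0$. For a lost atom, $Y^2\le(x-Y)^2$ and $x^2\le4(x-Y)^2$. Also $\mathbb E|W|\le\sum_{\rm lost}x^2$. By the chain rule,
$$\mathrm{KL}(\mathsf Q\|\mathsf P_Y)\le9\sum_{\text{not lost}}(x-Y)^2+\sum_{\rm lost}Y^2+1+\mathbb E|W|\ln(NL)\le1+\Lambda|x-Y|^2 .$$

The variational inequality $\ln\mathbb E_{\mathsf P}e^{\Theta}\ge\mathbb E_{\mathsf Q}\Theta-\mathrm{KL}(\mathsf Q\|\mathsf P)$ now gives
$$\ln\mathbb E_{\mathsf P_Y}e^{\tilde\Theta_j}\ge-B_j\,\mathbb E[\mathrm{err}(I)\mid X^0]-1-2\Lambda|X^0-X(v)|^2-2\Lambda|X(v)-Y|^2 .$$
Therefore $\Phi_j\ge-\eta B_j-1-2\Lambda\,\mathbb E|X(v)-X^0|^2$.

In (8), the difference $X_i(v)-X_i^0$ vanishes unless $E_i>\ln(1/p)$, and its absolute value is at most $2|v_i-3|$. Thus $\mathbb E|X(v)-X^0|^2\le4\Omega_j$, and $C_1\ge8$ suffices. ∎

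The next lemma is the reason for minimizing over $Y$. The minimum makes the potential semiconcave, so the monitor's noise costs only its variance.

**Lemma 7.** *For $0<j<R$ and fixed $\Theta_j$, one move of the monitor raises $\Psi_j$ in expectation by at most $O(\tau H\Lambda^5p)+O_*(\tau^{3/2})$. It raises $\Omega_0$ in expectation by at most $O(\tau H\Lambda^4p)+O_*(\tau^{3/2})$.*

*Proof.* The function $\Phi_j$ is multilinear in $w$ with $O_*(1)$ coefficients, so it is smooth in $v$.

For $y\in[0,1]$, let $\psi(t)=(\mathrm{clip}_{[0,1]}(t)-y)^2$. Its derivative jumps only downward. Its second derivative is 2 on $(0,1)$ and 0 outside $[0,1]$. So for $t\notin\{0,1\}$,
$$\psi(t+d)\le\psi(t)+\psi'(t)d+d^2\,\mathbf 1[\max(t,t+d)>0],\qquad|\psi'(t)|\le2\cdot\mathbf 1[t>0].$$

Let $v'$ be near $v$, differing only on coordinates of positive weight, and put $d_i=\ln(w(v_i')/w(v_i))$ on these coordinates. Couple the marks by (8), and use the minimizer for $X(v)$ as a candidate for $X(v')$. This gives
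$$\Phi_j(v')\le\Phi_j(v)+2\Lambda\sum_i\Big(\lambda_id_i+\max\big(w(v_i),w(v_i')\big)d_i^2\Big),$$
where $\lambda_i$ does not depend on $v'$ and $|\lambda_i|\le2w(v_i)$.

The function $\sqrt{w/p}$ and its first two derivatives are $O(1)$. Hence $w|(\ln w)'|$, $w|(\ln w)''|$ and $w((\ln w)')^2$ are all $O(p)$. The displayed bound is an equality at $v'=v$. It follows that $|\partial_i\Phi_j|=O(\Lambda p)$ and $\nabla^2\Phi_j\preceq O(\Lambda p)\,\mathrm{Id}$ on coordinates of positive weight. On the other coordinates, $\partial_i\Phi_j=0$.

Coordinates of positive weight satisfy $|v_i-3|\le\Lambda$. So Lemma 2 applies to $\Psi_j$ with $B=O(\Lambda^2p)$, and to $\Omega_0$ with $B=O(\Lambda p)$.

It remains to apply $\Pi$. This map only raises coordinates that are below 2, and it keeps them at most 2. In that range $\partial_i\Omega_j\le-2p$ for $i$ in part $j$. For large $C_1$, it therefore increases neither $\Psi_j$ nor $\Omega_0$. ∎

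**Proof of Theorem 1.** Stop the analysis when the stream ends, the $K$-th alarm occurs, or $\Omega_0$ exceeds $\eta^2/\Lambda$. Let $g$ be the value of the current query. Let $F_j$ be the mean of $\mu_j$ under the current weights.

*Level 0 is accurate.* The KL divergence of the current subsample law of part 0 from the initial one is at most
$$\sum_{i\in\text{part }0}\frac{(w_i-w(3))^2}{w(3)(1-w(3))}=O(\Omega_0).$$
By Pinsker's inequality, before stopping,
$$|F_0-g|\le e_0+O(\sqrt{\Omega_0})\le2\eta. \tag{9}$$

*Alarms lower a potential.* Let $\Psi=\sum_{j=1}^R2^{-j}\Psi_j$. Initially $\Psi\le2$, and $\Psi\ge0$ by Lemma 6.

Adding $\lambda\bar f$ to $\Theta_j$ raises $\Psi_j$ by at most
$$\lambda(F_j-g)+\lambda^2/8+\eta|\lambda|.$$
To see this, keep the old minimizer $Y$ and apply Hoeffding's lemma under the tilted law.

Consider the test $(j,\omega)$, and put $\Delta=\omega(F_{j-1}-F_j)$. An alarm changes $\Psi$ by at most
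$$2^{-j}\eta\,(4\eta-\Delta).$$
For $j\ge2$, this holds because level $j-1$ has twice the weight and takes half the step, so the terms containing $g$ cancel. For $j=1$, it follows from (9).

If $\Delta\ge6\eta$, this change is at most $-2\cdot2^{-j}\eta^2$. If $\Delta<6\eta$, then $H\le e^{-\theta\eta}=e^{-\Lambda}$.

The move is independent of the alarm and affects only parts $j-1$ and $j$. By Lemma 7 and the choice of $p$, it adds at most $\tau H2^{-j}\eta^2+O_*(\tau^{3/2})$ in expectation. So the expected change of $\Psi$ in one step is at most
$$-\tau H2^{-j}\eta^2+\tau e^{-\Lambda}+O_*(\tau^{3/2}).$$
Summing up to the stopping time gives
$$\mathbb E\sum_{\rm steps}\tau H\,2^{-j}\le3/\eta^2. \tag{10}$$

*Early stopping is unlikely.* By (10), the expected number of alarms is at most $3\cdot2^R/\eta^2$. The $K$-th alarm is therefore reached with probability at most $0.03$.

Only tests with $j=1$ move part 0. Lemma 7 and (10) give $\mathbb E\,\Omega_0=O(\Lambda^4p/\eta^2)$ at the stopping time. So $\Omega_0$ crosses its threshold with probability $O(\Lambda^{-7})$.

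*Answers are accurate.* Suppose $|\mu_R-g|>\kappa$ before stopping. By (9), $|F_R-F_0|>8R\eta$. Some test then has $\Delta\ge8\eta$, and hence $H\ge1/2$. So each step raises an alarm with probability at least $\tau/(4R)$.

The prediction $\mu_R$ changes only at alarms and at new queries. An inaccurate prediction therefore survives its waiting period with probability at most $e^{-\Lambda}$. There are at most $m+K$ waiting periods. Including the failure probability of Lemma 5, all answers are accurate with probability at least $0.9$.

*Amplification.* Run $O(\log(2/\beta))$ copies on disjoint private and public data, and report the median answer. This gives confidence $1-\beta$. It remains $(1,\delta)$-DP, because each record belongs to one copy.

If these copies need $n_1$ records, run them on a secret uniformly random selection of $n_1$ out of $\lceil2n_1/\epsilon\rceil$ records. Sampling a fraction $\lambda$ without replacement turns $(1,\delta)$-DP into $(\ln(1+\lambda(e-1)),\lambda\delta)$-DP [BBG'18]. The result is thus $(\epsilon,\delta)$-DP.

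The stated sizes follow from $b=O(s\Lambda^7/\kappa^2)$, $N=O(s\Lambda^{10}/\kappa^3)$ and $p=\Theta(\kappa^4\Lambda^{-16})$. ∎

### 5.3 Misclassification rate

We specialize to binary labels and constant $\gamma\in(0,1]$.

**Corollary 8.** *With $\tilde O(s/\epsilon)$ private records and $\tilde O(s)$ public points, an $(\epsilon,\delta)$-DP algorithm labels any fixed stream $x_1,\dots,x_m$ online so that, for all $t$ and $y$,*
$$\Pr[\hat y_t=y]\le(1+\gamma)\,q(x_t,y)+\beta .$$

*Proof.* Apply Theorem 1 to the queries $f_{x_t,y}$ with $\kappa=\gamma/8$, obtaining estimates $\hat q_y$. Output $y$ with probability proportional to $(\hat q_y-\kappa)_+$, or an arbitrary label if both vanish. When the estimates are accurate, each numerator is at most $q(x_t,y)$. Their sum is at least $1-4\kappa\ge1/(1+\gamma)$. ∎

Hence every loss with values in $[0,1]$ transfers up to a factor $1+\gamma$ and an additive $2\beta$. This includes the error, the excess error over the Bayes classifier, and the error under a shifted query distribution.

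For example, take any PAC learner with expected error $\tilde O(V/s)$ for a class of VC dimension $V$. Its private version has error $\tilde O(V/(\epsilon n))$, with only polylogarithmic dependence on $m$. For constant $\epsilon$, [BTT'18] attain this rate up to about $n/V$ queries, and $\tilde O(mV^2/n^2)$ beyond that.

**Corollary 9 (no public data).** *Let $\mathcal A$ have expected error at most $\alpha$ on $D$, and let the queries be i.i.d. from $D_{\mathcal X}$. There are online $(\epsilon,\delta)$-DP algorithms with the following guarantees.*

*(i) With $n=\tilde O(s/\epsilon)$, the expected number of mistakes is at most $(1+\gamma)\alpha m+\tilde O(s)$.*

*(ii) With $n=\tilde O\big(s(1+\sqrt{\alpha\min(m,s)})/\epsilon\big)$, the misclassification rate is $O(\alpha)$ with probability at least $0.9$.*

*Proof.* For (i), answer the first $\tilde O(s)$ queries arbitrarily, and use them as the public sample in Corollary 8 with $\beta=\alpha/(2m)$. The later queries are independent of them.

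For (ii), answer these first $m'=\min(m,\tilde O(s))$ queries by the algorithm of [BTT'18], on separate records. We use its guarantee as restated in [LZCW'21]. With $k=\tilde O(\sqrt T/\epsilon)$ chunks it is $(\epsilon,\delta)$-DP. If fewer than $T$ queries have vote gap below $k/3$, then with probability $0.99$ it gives every other query its majority label.

The expected number of these queries with more than $k/3$ wrong votes is at most $3\alpha m'$. Take $T=\lceil300\alpha m'\rceil$, and apply Markov's inequality to each phase. ∎

### 5.4 Lower bounds

The factor $s/\epsilon$ in Theorem 1 is necessary. Let $f$ indicate that some label in the chunk is 1. Compare all-zero labels with independent labels that equal 1 with probability $1/s$. The two values differ by at least $1-1/e$. The two samples can be coupled to differ in $n/s$ records on average, so the outputs are within total variation $(\epsilon+\delta)n/s$. Hence $n=\Omega(s/(\epsilon+\delta))$ when $\kappa,\beta\le1/4$.

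The next theorem shows that, without public data, the early queries must be paid for.

**Theorem 10.** *Let $\alpha\le1/16$, $\epsilon\le1$, $1\le m\le m_0:=\lfloor s/(10\ln(4/\alpha))\rfloor$ and $\delta\le\epsilon\sqrt{\alpha/m}$. Suppose that*
$$n<\frac{s\sqrt{\alpha m}}{17\,\epsilon\ln(4/\alpha)} .$$
*Then there are a finite domain and a learner $\mathcal A$ with the following property. Every $(\epsilon,\delta)$-DP algorithm without public data has expected misclassification rate above $1/4$ on $m$ i.i.d. queries, for some $D$ on which $\mathcal A$ has expected error at most $\alpha$.*

*Proof.* Let $\mathcal X=[d]\sqcup\{\pm1\}^d$ for large $d$, and call points of the second kind *keys*. Draw $t_1,\dots,t_d$ independently with density $\frac\alpha2e^{-\alpha|t|}$, and let $\pi_j=\tanh t_j$. Then $\mathbb E(1-\pi_j^2)\le\alpha$.

Put $\lambda=\ln(4/\alpha)/s$. With probability $\lambda$, a record is a key with label $+1$, whose coordinates are independent with means $\pi_j$. Otherwise it is a uniform $j\in[d]$ with label $y_j=\operatorname{sign}t_j$.

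The learner predicts $+1$ on keys. On $j$ it predicts $u_j$, where $u$ is the first key in its chunk. It sees no key with probability at most $\alpha/4$. Also $\mathbb E(1-|\pi_j|)/2\le\alpha/2$. So for large $d$, its error is at most $\alpha$ with probability at least $0.99$ over $t$.

For large $d$, with probability at least $0.89$ the queries are distinct elements of $[d]$ that are absent from $S$. Condition on such a query set $Q$, on the other points of $[d]$ in $S$, and on the positions of the keys $u^1,\dots,u^k$ in $S$. This conditioning is independent of $t$.

For $j\in Q$, the input depends on $t_j$ only through the keys. Therefore
$$\frac{d}{dt_j}\mathbb E[\hat y_j\mid t_j]=\mathbb E\Big[\hat y_j\sum_i(u^i_j-\pi_j)\,\Big|\,t_j\Big].$$
Integration by parts gives
$$\alpha\sum_{j\in Q}\mathbb E[\hat y_jy_j]=\sum_{i=1}^k\mathbb E\,T_i,\qquad T_i=\sum_{j\in Q}\hat y_j(u^i_j-\pi_j).$$

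If $u^i$ is replaced by an independent copy in the algorithm's input, then $T_i$ has mean zero and second moment at most $\alpha m$. Moreover $|T_i|\le2m$. Applying privacy to the positive and negative parts of $T_i$ gives
$$\mathbb E\,T_i\le2\epsilon\sqrt{\alpha m}+4m\delta\le6\epsilon\sqrt{\alpha m}.$$

Remove the conditioning and use $\mathbb Ek=\lambda n$. The average correlation between answers and labels is at most $0.11+6\lambda n\epsilon/\sqrt{\alpha m}<0.47$. So the expected misclassification rate exceeds $0.265$. Discarding the exceptional one percent of vectors $t$ leaves a distribution as claimed. ∎

Apply Theorem 10 to the first $\min(m,m_0)$ queries of an online algorithm. For small $\delta$, it shows that the additive $\tilde O(s)$ in Corollary 9(i) is necessary, up to logarithms, unless $n=\tilde\Omega(s^{3/2}\sqrt\alpha/\epsilon)$. For small $\alpha\ge1/s$, it also shows that Corollary 9(ii) is optimal up to logarithms for $1/\alpha\le m\le c\,m_0/\alpha$, where $c$ is a small constant. Once $m$ exceeds $s/\alpha$ by a polylogarithmic factor, Corollary 9(i) lowers the cost to $\tilde O(s/\epsilon)$.

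## 6. Private learner via knowledge transfer

Level $R$ is already a public model, so no student learner is needed.

**Corollary 11.** *Fix $\kappa$, and let $\beta\in(0,1)$. With $\tilde O(s/\epsilon)$ private records and $\tilde O(s/\beta)$ public unlabeled points, an $(\epsilon,\delta)$-DP algorithm publishes a function $\hat q$ such that*
$$\Pr_{\hat q,\ x\sim D_{\mathcal X}}\Big[\max_y|\hat q(x,y)-q(x,y)|>\kappa\Big]\le2\beta .$$

*Proof.* Run Theorem 1 on the queries $f_{x_t,y}$ for $m$ further public points $x_t$. Choose $t\in[m]$ uniformly. Let $\hat q(x,y)$ be the median, over the copies, of the level-$R$ predictions for $f_{x,y}$ just before $x_t$ arrives.

This function is independent of $x_t$. It agrees with the answers given for $x_t$ unless an alarm occurs while $x_t$ is processed. There are $\tilde O(s)$ alarms in total, so that event has probability $\tilde O(s)/m$. Take $m=\tilde O(s/\beta)$. ∎

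## 7. Extension: privately answering soft-label queries

Suppose $\mathcal A(Z)(x)\in[0,1]$ is a soft label. Then $f_x(Z)=\mathbb E_{\mathcal A}\,\mathcal A(Z)(x)$ is a chunk query. For constant $\kappa$, Theorem 1 returns the learner's expected soft label within $\kappa$ on every query, from $\tilde O(s/\epsilon)$ private records and $\tilde O(s)$ public points. The corresponding result of [BTT'18] needs an on-average stable learner and pays a factor $\sqrt T$ for $T$ low-margin queries. Neither is needed here.

## 8. Summary

1. Arbitrary tests on a subsample can be monitored with a privacy cost that does not grow with the number of alarms.
2. With $\tilde O(s)$ unlabeled points, any learner's votes can be reproduced online from a near-optimal $\tilde O(s/\epsilon)$ private records, however many queries are unstable.
3. Without public data, the factor $\sqrt{m\alpha}$ of [BTT'18] is necessary up to $m\approx s$ and stops growing there.
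4. The same algorithm yields a publishable model and handles soft labels.

We leave open whether these sample sizes can be achieved in polynomial time.
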